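# The gradient complexity of locating the minimizer of a composite function with a uniformly convex proximal term

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be convex with an $L$-Lipschitz gradient, and let $\Phi$ be $p$-uniformly convex with parameter $\mu$, where $p>2$. The optimal order of first-order methods for minimizing $f+\Phi$ is known. We determine the constant, for the distance to the minimizer. For deterministic methods that must work in every dimension and that access $\Phi$ through its values and its proximal mapping, the least number of gradient evaluations needed to reach distance $\varepsilon$ from a given initial distance is
$$K_p\sqrt{L/\mu}\;\varepsilon^{-(p-2)/2}+O(\ln(1/\varepsilon)),$$
where $K_p$ is the value of an explicit one-dimensional variational problem. This follows from non-asymptotic upper and lower bounds that differ by an additive logarithm and hold for every modulus that is convex in the squared distance. The upper bound is attained with one proximal step per gradient. An explicit choice of parameters, which uses neither $\mu$ nor $\varepsilon$, is asymptotically within $1\%$ of the optimal count for $p=3$ and $p=4$. For every $p>2$ it also gives function value errors of order $O(k^{-2p/(p-2)})$.

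**Key words:** composite convex optimization, uniform convexity, accelerated proximal gradient method, oracle complexity, lower bound

**Mathematics Subject Classification:** 90C25, 90C60, 65K05, 49M37

## 1 Introduction

This paper concerns the problem
$$\min\{F(x):=f(x)+\Phi(x):\ x\in\mathbb R^n\},\tag{1}$$
in which $f$ is convex with an $L$-Lipschitz gradient, and $\Phi$ is proper, lower semicontinuous and *uniformly convex with modulus* $\omega$. This means that for all $x,y\in\operatorname{dom}\Phi$ and $\theta\in[0,1]$,
$$\Phi(\theta x+(1-\theta)y)\le\theta\Phi(x)+(1-\theta)\Phi(y)-\theta(1-\theta)\,\omega(\|x-y\|).\tag{2}$$
The main example is $(\mu,p)$-uniform convexity, where $\omega(r)=\mu r^p/p$ with $p>2$. In that case we write $b:=2p/(p-2)$.

Under $p$-uniform convexity or growth of order $p$, restarted accelerated methods reduce function value errors at the optimal order $k^{-b}$ ([13, 16]). The same order holds for FISTA with sufficiently large damping [1], and is attained by it on some instances [19]. Uniformly convex terms $\Phi$ are treated in [3], and lower bounds for powers of the norm are given in [4]. To our knowledge, the known upper and lower bounds for $p>2$ always differ by at least a constant factor. Sharp constants are known in the two extreme cases: for convex problems ([5, 9, 10]) and for strongly convex ones ([6, 7, 17, 18]).

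Ngai and Son [15] proposed a different use of uniform convexity. They add to Nesterov's estimating functions quadratic terms with vanishing weights $\mu\gamma_k$, as if the problem had a strong convexity parameter that changes with time. For one choice of weights and uniformly convex $f$, they obtain the rate $O(k^{-b}\ln k)$. When $p>2$, a function with a globally Lipschitz gradient cannot be $p$-uniformly convex on the whole space, so $\Phi$ is the natural place for this property. Lemma 1(ii) of [15] records a one-step inequality for that case, but no rate is derived from it. We ask: *when $\Phi$ is uniformly convex, how much can the best choice of such weights achieve, and can any other method do better?*

By a *method* we mean a deterministic procedure, defined in every dimension, which is given a starting point $z_0\in\operatorname{dom}\Phi$. It may request $(f(y),\nabla f(y))$ at any point $y$, and $(\Phi(v),\operatorname{prox}_{t\Phi}(v))$ for any $v$ and any $t>0$. Its total number of requests is bounded independently of the dimension and of the instance, but only the requests for $f$ are counted. For fixed $L$ and $\omega$, let $\mathcal N(R,\varepsilon)$ be the least count with which some method returns a point within $\varepsilon$ of the minimizer $x^*$, on all instances with $\|z_0-x^*\|\le R$.

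We show that, for the distance criterion, an accelerated method with well-chosen weights is optimal up to an additive logarithm. Theorem 2 determines $\mathcal N(R,\varepsilon)$ to this accuracy whenever $\omega(\sqrt{\cdot})$ is convex. For $(\mu,p)$-uniform convexity and fixed $R$ it gives
$$\mathcal N(R,\varepsilon)=K_p\sqrt{L/\mu}\;\varepsilon^{-(p-2)/2}+O(\ln(1/\varepsilon)),\tag{3}$$
where
$$K_p:=\sup_m\int_1^\infty s^{-1/b}\,\frac{\sqrt{m'(s)}}{m(s)+s}\,ds\tag{4}$$
and $m$ ranges over the nonnegative, nondecreasing, locally absolutely continuous functions. The lower bound rests on a diagonal quadratic restricted to a box, which turns out to be uniformly convex with exactly the constant required. The weights of the optimal method are Lagrange multipliers of a convex program that nearly coincides with the one describing these hard instances. For function values we obtain the optimal order, but we do not determine the constant.

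We recall some standard facts. The proximal mapping is $\operatorname{prox}_\Phi(v)=\operatorname{argmin}_x\{\Phi(x)+\frac12\|x-v\|^2\}$. Letting $\theta\to1$ in (2) gives
$$\Phi(y)\ge\Phi(x)+\langle s,y-x\rangle+\omega(\|y-x\|),\qquad s\in\partial\Phi(x).\tag{5}$$
For all $x,y\in\mathbb R^n$ one has ([14, Theorem 2.1.5])
$$\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2.\tag{6}$$

## 2 An accelerated proximal gradient algorithm and convergence rates

### 2.1 Algorithm

The following assumptions are in force throughout.

(A1) The function $f:\mathbb R^n\to\mathbb R$ is convex, and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

(A2) The function $\Phi$ is proper, lower semicontinuous and satisfies (2). The function
$$u(d):=\frac2L\,\omega(\sqrt d),\qquad d\ge0,$$
is finite and convex, vanishes at $0$, and is positive elsewhere.

Then $u$ is continuous and strictly increasing. Moreover $F$ is coercive and strictly convex, so it has a unique minimizer $x^*$, and $-\nabla f(x^*)\in\partial\Phi(x^*)$.

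Given positive weights $\{\lambda_k\}$, put $A_{-1}=0$ and
$$\alpha_k=\lambda_k+\sqrt{\lambda_k^2+2\lambda_kA_{k-1}},\qquad A_k=A_{k-1}+\alpha_k.\tag{7}$$
Thus $\alpha_k^2=2\lambda_kA_k$. The numbers $t_k:=\alpha_k/\lambda_k$ satisfy $t_0=2$, $t_k\ge2$ and
$$\lambda_kt_k^2=2A_k,\qquad\lambda_kt_k(t_k-2)=2A_{k-1}.\tag{8}$$

**Algorithm 1**

`Initialization:` $x_0=z_0\in\operatorname{dom}\Phi$.

`Repeat:` For $k=0,1,\dots$,

1. Set $\tau_k=\alpha_k/A_k=2/t_k$ and $y_k=(1-\tau_k)x_k+\tau_kz_k$.
2. Compute $z_{k+1}=\operatorname{prox}_{(t_k/L)\Phi}\big(z_k-(t_k/L)\nabla f(y_k)\big)$.
3. Set $x_{k+1}=(1-\tau_k)x_k+\tau_k(z_k+z_{k+1})/2$.

*Remark 1.*

(i) The form of the update is not new. It is Prox-ITEM [18] with zero strong convexity parameter and with its step sizes left free; see also [2, 9]. The proof of Theorem 1 combines the same inequalities as the analysis in [18], with (5) added.

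(ii) The weight $\lambda_k$ plays the part of $L^{-1}(C\rho+\mu\sum_{i<k}\alpha_i\gamma_i)$ in [15]. With $\beta_k=0$ and $\kappa=1/L$, condition (16) there reads $\alpha_k^2\le\lambda_kA_k$. The extra factor $2$ in our relation is that of the optimized gradient method [10].

### 2.2 Convergence

Introduce the nonnegative functions
$$\bar f(x)=\frac{f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle}L,\qquad\bar\Phi(x)=\frac{\Phi(x)-\Phi(x^*)+\langle\nabla f(x^*),x-x^*\rangle}L,$$
whose sum is $(F-F(x^*))/L$. Write
$$d_k=\|z_k-x^*\|^2,\qquad u_k=u(d_k),\qquad D_k=d_k+u_k.$$
All our upper bounds come from the next estimate.

**Theorem 1** *For every $N\ge1$, the iterates of Algorithm 1 satisfy*
$$2A_{N-1}\bar f(x_N)+\sum_{k=0}^{N-1}\Big[\lambda_k(d_{k+1}-d_k)+\alpha_ku_{k+1}+(\alpha_k+2\lambda_k)\bar\Phi(z_{k+1})+(\alpha_k-2\lambda_k)\bar\Phi(z_k)\Big]\le0.\tag{9}$$
*In particular,*
$$\sum_{k=0}^{N-1}\Big[\lambda_k(D_{k+1}-D_k)+\frac{\alpha_k}2(3u_{k+1}+u_k)\Big]\le0.\tag{10}$$

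*Proof.* Replacing $(f,\Phi,L)$ by $(\bar f,\bar\Phi,1)$ does not change the iterates. We may therefore assume that $L=1$, $x^*=0$, $f=\bar f$ and $\Phi=\bar\Phi$. Fix $k$, and write $t=t_k$, $\Phi_k=\Phi(z_k)$, $g_k=\nabla f(y_k)$ and
$$s_{k+1}=(z_k-z_{k+1})/t-g_k\in\partial\Phi(z_{k+1}).$$
By (5),
$$\Phi_k\ge u_k/2,\qquad\langle s_{k+1},z_{k+1}\rangle\ge\Phi_{k+1}+u_{k+1}/2.\tag{11}$$
Steps 1 and 3 give $x_{k+1}=y_k-g_k-s_{k+1}$. Hence the upper bound in (6) yields
$$f(x_{k+1})\le M_{k+1}:=f(y_k)-\tfrac12\|g_k\|^2+\tfrac12\|s_{k+1}\|^2.\tag{12}$$

Let $k\ge1$. Apply the lower bound in (6) with $y=y_k$ and $x=y_{k-1}=x_k+g_{k-1}+s_k$:
$$f(y_k)+\tfrac12\|g_k\|^2\le M_k-\tfrac12\|s_k\|^2+\langle g_k,y_k-x_k\rangle-\langle g_k,s_k\rangle.$$
Since $s_k\in\partial\Phi(z_k)$,
$$-\langle g_k,s_k\rangle=\langle s_k,s_{k+1}\rangle+\frac{\langle s_k,z_{k+1}-z_k\rangle}t\le\frac{\|s_k\|^2+\|s_{k+1}\|^2}2+\frac{\Phi_{k+1}-\Phi_k}t.$$
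Therefore
$$f(y_k)+\tfrac12\|g_k\|^2\le M_k+\tfrac12\|s_{k+1}\|^2+\langle g_k,y_k-x_k\rangle+(\Phi_{k+1}-\Phi_k)/t.\tag{13}$$
For every $k\ge0$, the lower bound in (6) with $x=0$ gives
$$f(y_k)+\tfrac12\|g_k\|^2\le\langle g_k,y_k\rangle.\tag{14}$$
Taking squared norms in $z_{k+1}+ts_{k+1}=z_k-tg_k$ gives
$$d_{k+1}+2t\langle s_{k+1},z_{k+1}\rangle+t^2\|s_{k+1}\|^2=d_k-2t\langle g_k,z_k\rangle+t^2\|g_k\|^2.\tag{15}$$

Add $t(t-2)$ times (13), $2t$ times (14), and (15). For $k=0$ the first multiplier is zero, so (13) is not needed, and we put $M_0=0$. The inner products with $g_k$ cancel because $ty_k=(t-2)x_k+2z_k$. Using (11), we obtain
$$t^2M_{k+1}+t\|s_{k+1}\|^2+d_{k+1}+tu_{k+1}+(t+2)\Phi_{k+1}+(t-2)\Phi_k\le t(t-2)M_k+d_k.$$
Multiply by $\lambda_k$ and sum over $k$. By (8) the terms in $M_k$ telescope, and (12) gives (9). Finally, (10) follows from (9), since $\bar f\ge0$, $\alpha_k\ge2\lambda_k$ and $\bar\Phi(z_k)\ge u_k/2$. □

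Our first application uses weights that depend only on $p$.

**Corollary 1** *Let $\Phi$ be $(\mu,p)$-uniformly convex with $\mu>0$ and $p>2$, and let $a>b$. Run Algorithm 1 with $\tau_k=a/(k+a)$. Then*
$$\|z_N-x^*\|^{(p-2)/2}\le\frac{U_p(a)+o(1)}N\sqrt{\frac L\mu},\qquad U_p(a):=\frac{\sqrt{a(a-2)}}2\left(\frac{2(a-2)}{b(a-b)}\right)^{(p-2)/4}.\tag{16}$$
*The term $o(1)$ is uniform over instances with given $L,\mu,p$ and $\|z_0-x^*\|\le R$. Moreover, $F(x_N)-F(x^*)=O(N^{-b})$.*

*Proof.* This choice corresponds to
$$A_k=\prod_{i=1}^k\Big(1+\frac ai\Big),\qquad\alpha_k=\frac{aA_k}{k+a},\qquad\lambda_k=\frac{a^2A_k}{2(k+a)^2}.$$
Here $A_k$ and $\lambda_k$ are asymptotic to positive multiples of $k^a$ and $k^{a-2}$, respectively. Also $\lambda_k/\lambda_{k-1}=1+(a-2)/k+O(k^{-2})$, so $\delta_k:=\lambda_k-\lambda_{k-1}\sim(a-2)\lambda_k/k$.

Summation by parts in (10) gives
$$\lambda_{N-1}d_N\le\lambda_0D_0+\sum_{k=1}^{N-1}\big[\delta_kd_k-c_ku(d_k)\big],\qquad c_k:=\frac{3\alpha_{k-1}+\alpha_k}2-\delta_k.\tag{17}$$
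We have $c_k>0$, because $\delta_k\le\lambda_k\le\alpha_k/2$. Furthermore $c_k\sim2\alpha_k\sim4k\lambda_k/a$, so $\delta_k/c_k\sim a(a-2)/(4k^2)$. Since $u(d)=2\mu d^{p/2}/(pL)$, for $\delta\ge0$ and $c>0$ one has
$$\sup_{d\ge0}\,[\delta d-cu(d)]=\frac{2\delta}b\Big(\frac{L\delta}{\mu c}\Big)^{2/(p-2)}.\tag{18}$$
As $4/(p-2)=b-2$, the bound (18) for the $k$-th term of (17) is asymptotic to a multiple of $k^{a-b-1}$. Summing and dividing by $\lambda_{N-1}$, we get
$$d_N\le(1+o(1))\,\frac{2(a-2)}{b(a-b)}\Big(\frac{a(a-2)L}{4\mu}\Big)^{2/(p-2)}N^{2-b}.$$
Raising this to the power $(p-2)/4$ gives (16).

In the same way, (9) and (18) give
$$2A_{N-1}\bar f(x_N)+\sum_{k=0}^{N-1}\alpha_k\bar\Phi(z_{k+1})\le\lambda_0d_0+\sum_{k=1}^{N-1}\big[\delta_kd_k-\alpha_{k-1}u(d_k)\big]=O(N^{a-b}).$$
By Step 3, $A_{N-1}x_N=\sum_{k<N}\alpha_k(z_k+z_{k+1})/2$. Convexity and $\alpha_k\le a\alpha_{k-1}$ then give $A_{N-1}\bar\Phi(x_N)=O(N^{a-b})$. Dividing by $A_{N-1}$ proves the last assertion. □

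For $a=b$ the sum in this proof would be harmonic. The weights in [15, Corollary 2] have exactly this growth, $A_k\asymp k^b$, which accounts for the logarithm there.

## 3 Optimal weights and the oracle complexity

Fix $0<\varepsilon<R$. Call $m:[\varepsilon^2,R^2]\to[0,\infty)$ *admissible* if it is nondecreasing and absolutely continuous. For such a function put $W=m+u$ and
$$J_m(d',d'')=\int_{d'}^{d''}\frac{\sqrt{m'(x)}}{W(x)}\,dx.$$
The Cauchy–Schwarz inequality gives
$$J_m(d',d'')\le\sqrt{\frac{d''-d'}{W(d')}},\qquad J_m(d',d'')\le\frac{\sqrt{(d''-d')(m(d'')-m(d'))}}{W(d')}.\tag{19}$$
Define
$$\ell=\sup_{m\text{ admissible}}J_m(\varepsilon^2,R^2),\qquad\bar D=R^2+u(R^2),\qquad\Lambda=\log_2\frac{\bar D}{u(\varepsilon^2)}.$$
By (19), $\ell$ is finite. We can now state the main result.

**Theorem 2** *Under* (A1) *and* (A2), *the complexity of the deterministic, dimension-free methods defined in Section 1 satisfies*
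$$\ell-2\Lambda-1\ \le\ \mathcal N(R,\varepsilon)\ \le\ \ell+\Lambda+2.\tag{20}$$
*The upper bound is achieved by the sequence $\{z_k\}$ of Algorithm 1, with weights depending only on $u$, $R$ and $\varepsilon$.*

The proof uses two lemmas, which reduce the two bounds to almost the same discrete problem. Define $\hat u$ on $[0,\infty)$ by $\hat u(d+u(d))=u(d)$. The inverse of $d\mapsto d+u(d)$ is concave, so $\hat u$ is convex. Also $\hat u(D)<D$ for $D>0$.

**Lemma 1** *Let $N\ge1$. Let $V_N$ be the supremum of $D_N$ over all nonnegative nonincreasing sequences $(D_k)_{k=0}^N$ and $(m_k)_{k=0}^N$ such that $D_0\le\bar D$ and*
$$\sqrt{(D_k-D_{k+1})(m_k-m_{k+1})}\ \ge\ m_k+\frac{3\hat u(D_{k+1})+\hat u(D_k)}4,\qquad0\le k<N.\tag{21}$$
*There are weights for which Algorithm 1, on every instance with $\|z_0-x^*\|\le R$, produces in at most $N$ iterations a point $z$ with $\|z-x^*\|^2+u(\|z-x^*\|^2)\le V_N$.*

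*Proof.* Let $\Omega$ be the convex set of all nonnegative vectors $(D,m)$ with $D_0\le\bar D$. The remaining constraints say that, for each $k<N$,
$$G_k:=\Big(m_k-m_{k+1},\ D_k-D_{k+1},\ m_k+\tfrac14\big(3\hat u(D_{k+1})+\hat u(D_k)\big)\Big)$$
belongs to the closed convex cone $\mathcal K=\{(v_1,v_2,v_3):v_1,v_2\ge0,\ v_3\le\sqrt{v_1v_2}\}$. Since $\hat u$ is convex, $G_k$ is concave for the order induced by $\mathcal K$. The dual cone consists of the vectors $(2A,\lambda,-2\alpha)$ with $A,\lambda,\alpha\ge0$ and $\alpha^2\le2\lambda A$.

There is a point of $\Omega$ at which every $G_k$ lies in the interior of $\mathcal K$. To see this, take $D_0=\bar D$ and $m_k=D_k/4$, and choose each $D_{k+1}>0$ sufficiently small. As $D_{k+1}\to0$, the left side of (21) tends to $D_k/2$, and the right side tends to $(D_k+\hat u(D_k))/4<D_k/2$.

Since $V_N\le\bar D$ is finite, the Lagrange multiplier theorem for convex programs with a strictly feasible point [11, §8.3, Theorem 1] applies. It provides vectors $(2\bar A_k,\lambda_k,-2\bar\alpha_k)$ in the dual cone such that, on all of $\Omega$,
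$$D_N+\sum_{k=0}^{N-1}\Big[2\bar A_k(m_k-m_{k+1})+\lambda_k(D_k-D_{k+1})-2\bar\alpha_km_k-\frac{\bar\alpha_k}2\big(3\hat u(D_{k+1})+\hat u(D_k)\big)\Big]\le V_N.\tag{22}$$
Letting $m_k\to\infty$ shows that $\bar A_k\le\bar A_{k-1}+\bar\alpha_k$, where $\bar A_{-1}=0$. Hence $\bar\alpha_k^2\le2\lambda_k(\bar A_{k-1}+\bar\alpha_k)$. Define $\alpha_k$ and $A_k$ from these $\lambda_k$ by (7). Since $\alpha_k$ is the larger root of $\alpha^2=2\lambda_k(A_{k-1}+\alpha)$, induction gives $\bar\alpha_k\le\alpha_k$ and $\bar A_k\le A_k$.

Run Algorithm 1 with these weights. If $\lambda_k=0$, then $\alpha_k=0$, and we skip that iteration, leaving the iterates unchanged. The corresponding term of (10) vanishes, so (10) still holds.

Now evaluate (22) at $m=0$ and at the values $D_k$ generated by the run, for which $\hat u(D_k)=u_k$. By (10) and $\bar\alpha_k\le\alpha_k$, the sum in (22) is nonnegative. Hence $D_N\le V_N$. □

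In the next lemma, $f$ is a smoothed maximum of affine functions that reveals one direction per request, in the tradition of [5, 7, 8, 12]. The new ingredient is the choice of $\Phi$.

**Lemma 2** *Let $N\ge0$. Suppose that $R^2\ge d_0>\dots>d_N>0$, that $m_0\ge\dots\ge m_N=0$, and that*
$$\sqrt{(d_k-d_{k+1})(m_k-m_{k+1})}\ \ge\ m_k+u(d_k),\qquad0\le k<N.\tag{23}$$
*Then, for every method making at most $N$ requests for $f$, there is an instance with $\|z_0-x^*\|\le R$ on which its output is at distance at least $\sqrt{d_N}$ from $x^*$.*

*Proof.* By scaling and translation, assume $L=1$ and $z_0=0$. Put $d_{N+1}=0$, and for $0\le k\le N$ define
$$\xi_k=\sqrt{d_k-d_{k+1}},\qquad\sigma_k=\frac{u(d_k)-u(d_{k+1})}{\xi_k^2},\qquad\eta_k=(1+\sigma_k)\xi_k,$$
$$S_k=\sum_{j=k}^N\sigma_j\xi_j\eta_j,\qquad h_k=\frac{m_k+S_k}{\eta_k},\qquad c_k=h_k-\sigma_k\xi_k=\frac{m_k+S_{k+1}}{\eta_k},$$
with $S_{N+1}=0$. Convexity of $u$ gives $\sigma_0\ge\dots\ge\sigma_N>0$. Hence $S_k\le(1+\sigma_k)u(d_k)$, and so $h_k\le(m_k+u(d_k))/\xi_k$. By (23),
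$$0\le c_kh_k\le h_k^2\le m_k-m_{k+1},\qquad k<N.\tag{24}$$

Let $e_0,\dots,e_N$ be orthonormal vectors, to be chosen later. Put $\xi=\sum_j\xi_je_j$ and $\eta=\sum_j\eta_je_j$.

*The function $\Phi$.* Let
$$\Phi\Big(\sum_jv_je_j\Big)=\frac12\sum_j\sigma_jv_j^2\qquad\text{if }0\le v_j\le\xi_j\text{ for all }j,$$
and let $\Phi=+\infty$ elsewhere. Since $\Phi$ is quadratic on its domain, (2) reduces to
$$\sum_j\sigma_jw_j^2\ge u(\|w\|^2)\qquad\text{whenever }|w_j|\le\xi_j\text{ for all }j.$$
Choose $i$ with $d_{i+1}\le\|w\|^2\le d_i$. Since the $\sigma_j$ are nonincreasing,
$$\sum_j\sigma_jw_j^2\ \ge\ \sigma_i\|w\|^2+\sum_{j>i}(\sigma_j-\sigma_i)\xi_j^2\ =\ u(d_{i+1})+\sigma_i(\|w\|^2-d_{i+1})\ \ge\ u(\|w\|^2).$$
The last step holds because a convex function lies below its chords. Thus (A2) is satisfied.

*The function $f$.* For $0\le k\le N$, let
$$\gamma_k=-\sum_{j<k}\sigma_j\xi_je_j-h_ke_k,\qquad l_k(x)=\langle\gamma_k,x-\eta\rangle,\qquad\psi_k=\max_{i\le k}l_i,$$
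$$f_k(y)=\min_x\{\psi_k(x)+\tfrac12\|x-y\|^2\}.$$
Each $f_k$ is convex with a $1$-Lipschitz gradient $\nabla f_k(y)=y-\operatorname{prox}_{\psi_k}(y)$. The number $\langle\gamma_k,\eta\rangle$ does not depend on the choice of the vectors, so $f_k$ depends only on $e_0,\dots,e_k$. We take $f=f_N$.

Since $m_N=0$, we have $\gamma_N=-\sum_j\sigma_j\xi_je_j$, and therefore $\xi=\eta+\gamma_N$. All the $l_k$ vanish at $\eta$, so $\gamma_N\in\partial\psi_N(\eta)$. It follows that $\nabla f(\xi)=\gamma_N$. As $-\gamma_N\in\partial\Phi(\xi)$, the minimizer is $x^*=\xi$, and $\|x^*\|^2=d_0\le R^2$.

*One direction per request.* Suppose that $k<N$ and that $y$ is orthogonal to $e_k,\dots,e_N$. We claim that $f$ and $f_k$ have the same value and gradient at $y$.

The point $P=\operatorname{prox}_{\psi_k}(y)$ equals $y$ minus a convex combination of $\gamma_0,\dots,\gamma_k$. Its coordinates $P_j=\langle P,e_j\rangle$ therefore satisfy $0\le P_k\le h_k$ and $P_j=0$ for $j>k$. Since $\gamma_j-\gamma_{j+1}=-c_je_j+h_{j+1}e_{j+1}$, inequality (24) gives, for $k\le j<N$,
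$$l_j(P)-l_{j+1}(P)=c_j(\eta_j-P_j)-h_{j+1}\eta_{j+1}=m_j-m_{j+1}-c_jP_j\ge0.$$
Thus $\psi_N(P)=\psi_k(P)$. As $\psi_N\ge\psi_k$ everywhere, $P=\operatorname{prox}_{\psi_N}(y)$, and the claim follows.

*Choice of the vectors.* Let the dimension be at least $N+2$ plus the bound on the method's total number of requests. Number the requests for $f$ from $0$. At request $k$, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all points submitted so far, including the current one. Answer using $f_k$.

Answer each request for $\Phi$ using the function defined as above from the vectors chosen so far. When the method stops, choose the remaining vectors, which include $e_N$, orthogonal to all submitted points and to the output.

The answers for $f$ are correct by the claim. For $\Phi$, note that $\operatorname{prox}_{t\Phi}(v)=\sum_jv_je_j$, where $v_j$ is the projection of $\langle v,e_j\rangle/(1+t\sigma_j)$ onto $[0,\xi_j]$. Vectors $e_j$ orthogonal to $v$ therefore affect neither $\operatorname{prox}_{t\Phi}(v)$ nor $\Phi(v)$, so these answers are correct too. The output is orthogonal to $e_N$, so its distance to $x^*$ is at least $\xi_N=\sqrt{d_N}$. □

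*Proof of Theorem 2.* We begin with the upper bound. Suppose that a pair of sequences feasible in Lemma 1 has $D_N\ge\varepsilon^2+u(\varepsilon^2)$. Write $D_k=d_k+u_k$ with $u_k=u(d_k)$, and put $W_k=m_k+u_k$. Let $\Delta$ denote the decrease from index $k$ to index $k+1$. The right side of (21) is positive, so $\Delta d>0$. It is also at least $W_k-\frac34\Delta W$, while
$$\sqrt{\Delta D\,\Delta m}\le\sqrt{\Delta d\,\Delta m}+\sqrt{\Delta u\,\Delta m}\le\sqrt{\Delta d\,\Delta m}+\tfrac12\Delta W.$$
Hence $\sqrt{\Delta d\,\Delta m}\ge W_k-\frac54\Delta W$.

Let $m$ be the piecewise affine function through the points $(d_k,m_k)$, extended by constants to $[\varepsilon^2,R^2]$. It is admissible, and
$$J_m(d_{k+1},d_k)\ge\frac{\sqrt{\Delta d\,\Delta m}}{W_k}\ge1-\frac54\ln\frac{W_k}{W_{k+1}}.$$
By (21), $m_0^2\le\bar Dm_0$, so $W_0\le2\bar D$. Also $W_N\ge u(\varepsilon^2)$. Summing over $k$ gives
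$$\ell\ge N-\tfrac54(\ln2)(\Lambda+1)\ge N-\Lambda-1.$$
This is impossible for $N=\lfloor\ell+\Lambda\rfloor+2$. For that $N$ we therefore have $V_N\le\varepsilon^2+u(\varepsilon^2)$, and Lemma 1 gives the upper bound.

For the lower bound, fix an admissible $m$. By the first inequality in (19), the interval on which $W>\bar D$ contributes at most $1$ to $J_m(\varepsilon^2,R^2)$. Split the rest of $[\varepsilon^2,R^2]$ into at most $\Lambda+1$ blocks, on each of which $W$ varies by a factor of at most $2$.

Call an interval $[d',d'']$ *full* if
$$(d''-d')(m(d'')-m(d'))=W(d'')^2.$$
In each block, cut off full intervals one after another from the right, for as long as this is possible with $d'$ strictly larger than the left end of the block. The process stops, because a full interval has length at least $u(\varepsilon^2)^2/m(R^2)$. By continuity, the remaining piece of the block satisfies the displayed relation with $\le$ in place of $=$.

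By the second inequality in (19), every piece, full or not, satisfies
$$J_m(d',d'')\le\frac{W(d'')}{W(d')}\le1+\log_2\frac{W(d'')}{W(d')},$$
since the ratio lies in $[1,2]$. If $N$ is the total number of full intervals, it follows that
$$J_m(\varepsilon^2,R^2)\le1+(N+\Lambda+1)+\Lambda.\tag{25}$$

Let $d_0>\dots>d_{N-1}$ be the right ends of the full intervals, and put $m_k=m(d_k)$ for $k<N$. Let $d_N$ be the left end of the leftmost full interval, or $d_0=R^2$ if $N=0$, and put $m_N=0$. Then $d_N>\varepsilon^2$. By monotonicity of $m$, (23) holds. Lemma 2 gives $\mathcal N(R,\varepsilon)\ge N+1$, which is at least $J_m(\varepsilon^2,R^2)-2\Lambda-1$ by (25). Taking the supremum over $m$ completes the proof. □

We now return to power moduli.

**Corollary 2** *Let $\omega(r)=\mu r^p/p$ with $\mu>0$ and $p>2$, and fix $L$ and $R$. Then (3) holds as $\varepsilon\to0$. Moreover, for all $q\in(0,1)$ and $a>b$,*
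$$\sqrt{q(1-q)}\sum_{j=0}^\infty\frac{q^j}{j+1/b}\ \le\ K_p\ \le\ U_p(a).\tag{26}$$
*In particular,*
$$\frac p{p-2}<K_p<\frac p{p-2}+\frac12,\qquad3.336<K_3<3.354,\qquad2.335<K_4<2.355.$$

*Proof.* Let $K_p(T)$ be the supremum in (4) with the integral restricted to $[1,T]$, so that $K_p(T)\uparrow K_p$ as $T\to\infty$. In $J_m$, substitute $s=(x/\varepsilon^2)^{p/2}$ and divide $m$ by $u(\varepsilon^2)$. This gives
$$\ell=K_p\big((R/\varepsilon)^p\big)\sqrt{L/\mu}\;\varepsilon^{-(p-2)/2}.$$
Also $\Lambda=O(\ln(1/\varepsilon))$. Comparing the lower bound in (20) with (16) shows that $K_p\le U_p(a)<\infty$.

The rescaling $m\mapsto m(T\,\cdot)/T$ shows that the integral in (4) over $[T,\infty)$ is at most $T^{-1/b}K_p$. Hence $(1-T^{-1/b})K_p\le K_p(T)\le K_p$, that is,
$$K_p\sqrt{L/\mu}\,\big(\varepsilon^{-(p-2)/2}-R^{-(p-2)/2}\big)\le\ell\le K_p\sqrt{L/\mu}\;\varepsilon^{-(p-2)/2}.$$
Together with (20), this proves (3).

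For the lower bound in (26), take $m(s)=q(s-1)/(1-q)$ in (4). The integrand becomes $\sqrt{q(1-q)}\,s^{-1/b}/(s-q)$, and we expand it in powers of $q/s$.

The choices $q=1/2$ and $a=b+2$ give $b/2<K_p\le\frac12\sqrt{b(b+2)}<(b+1)/2$. The numerical lower bounds use $q=3/5$ and the terms with $j\le10$. The numerical upper bounds use $a=4+\sqrt{10}$ for $p=3$ and $a=3+\sqrt5$ for $p=4$. □

With these two values of $a$, the method of Corollary 1 needs asymptotically less than $1.01$ times the minimal number of gradient evaluations for $p=3$ and $p=4$. It uses no knowledge of $\mu$, $R$ or $\varepsilon$.

*Remark 2.*

(i) By (5), $F(x)-F(x^*)\ge\frac\mu p\|x-x^*\|^p$. Thus (3) also shows that the order $N^{-b}$ in Corollary 1 is optimal in the worst case. The best constant for function values remains open.

(ii) In Lemma 2, the quadratic part of $\Phi$ can be moved into $f$ without affecting the argument. Then $\Phi$ is an indicator function and $f$ is uniformly convex on $\operatorname{dom}\Phi$, which is the setting corresponding to [15, Corollary 2]. The Lipschitz constant grows by a factor of at most $1+\mu R^{p-2}/L$. Since $R$ may be taken as small as we wish, $K_p$ is a lower bound for the leading constant in that setting too. We do not know whether it is attained there.

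(iii) The lower bound uses that $\Phi$ is accessible only through its oracle and that the dimension is large. It makes no claim about a fixed, explicitly known regularizer, or about randomized methods.
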